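\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ED}{E_{D,\to}}
\newcommand{\Rmax}{\mathcal{R}_{\max,\mathrm{ADG}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A short proof of the squeezing bound on one-way distillable entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

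\begin{abstract}
The rate at which noisy entanglement can be purified by one-way communication is hard to compute, and upper bounds on it are therefore valuable. Zhu, Zhu, and Wang bound it by removing the largest anti-degradable component of a state and taking the entanglement of formation of the rest. We give a short proof of their theorem. It shows that $\ED(\rho)\le(1-\lambda)E_F(\omega)$ for every finite-dimensional state $\rho=\lambda\tau+(1-\lambda)\omega$ with $\tau$ anti-degradable. The proof starts from the operational definition of the rate and uses only strong subadditivity and the continuity of conditional entropy. It needs no additivity or convexity theorem for $\ED$. The idea is that Bob's system can be rebuilt in two ways that share a single register, and the entropy of that register limits the rate. The same argument allows $E_F$ to be replaced by the squashed entanglement. It also recovers the companion bound on the quantum capacity, for mixtures of an anti-degradable channel and a channel with a degradable extension.
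\end{abstract}

\section{Introduction}

\subsection{Background}

\IEEEPARstart{Q}{uantum} networks deliver noisy entangled pairs, while the protocols that run on them call for nearly perfect ones. Entanglement distillation converts the former into the latter~\cite{BDSW}. When classical messages go only from Alice to Bob, the best conversion rate is the \textit{one-way distillable entanglement}
\begin{equation}\label{Eq:def}
\begin{aligned}
\ED(\rho_{AB})=\sup\big\{r:\ \lim_{n\to\infty}\inf_{\Lambda}
\|\Lambda(\rho_{AB}^{\ox n})&\\
-\Phi(\lceil 2^{rn}\rceil)\|_1&=0\big\}.
\end{aligned}
\end{equation}
Here $\Lambda$ is a one-way protocol of local operations and classical communication (LOCC), and $\Phi(d)$ is the maximally entangled state of Schmidt rank $d$. The Devetak--Winter formula for this rate~\cite{DW} involves arbitrarily many copies of the state, so one looks for bounds that involve only one.

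Anti-degradable states are those for which the environment can reproduce Bob's system. They have $\ED=0$, which suggests removing from a state its largest anti-degradable component. Moroder, Curty, and L\"utkenhaus did this for secret key~\cite{MCL}. For entanglement, the main theorem of Zhu, Zhu, and Wang~\cite[Theorem~1]{ZZW} is the \textit{squeezing bound}
\begin{equation}\label{Eq:ZZW}
\ED(\rho_{AB})\le\big[1-2^{-\Rmax(\rho_{AB})}\big]\,E_F(\omega_{AB}).
\end{equation}
In it, $2^{-\Rmax(\rho_{AB})}$ is the largest weight of an anti-degradable component (zero if there is none), $\omega_{AB}$ is the normalized remainder, and $E_F$ is the entanglement of formation.

We know of three earlier routes to Eq.~\eqref{Eq:ZZW}.
\begin{enumerate}
\item The proof in~\cite{ZZW} invokes a convexity theorem of Leditzky, Datta, and Smith~\cite[Theorem~2.8]{LDS}. That theorem combines the Devetak--Winter formula with three further results: a single-letter formula for degradable states, additivity for the product of a degradable and an anti-degradable state, and a passage from additivity to convexity modeled on~\cite{WPG}. These are Propositions~2.4, 2.6, and~2.7 of~\cite{LDS}.
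\item Smith, Smolin, and Winter~\cite[Section~VI]{SSW} consider distillation assisted by symmetric side channels. The bound follows from the additivity and convexity of the assisted rate, together with its values on pure and anti-degradable states.
\item The shortest route transcribes the method of Smith and Smolin~\cite[Section~III]{SS} from channels to states. One coherently swaps Bob and the environment to build a degradable extension of the anti-degradable part with zero rate. One then checks that a flagged mixture of degradable states is degradable. Finally, one applies the single-letter formula for degradable states, proved in~\cite{LDS} and more briefly in~\cite{ASW}.
\end{enumerate}
Each route passes through an additivity theorem for an optimized coherent information.

\subsection{Main contributions}

This work proves Eq.~\eqref{Eq:ZZW} directly from Eq.~\eqref{Eq:def}, in finite dimensions and for every decomposition with an anti-degradable part. Degradable states, symmetrization, and the regularized formula play no role. We write down one state in which Bob's system can be rebuilt from registers $CX$ and also from registers $CY$. One use of weak monotonicity then bounds the rate by the average of $S(C|X)$ and $S(C|Y)$. The complete proof consists of Lemma~\ref{lem:key}, Proposition~\ref{prop:fork}, and Theorem~\ref{thm:main}.

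The ingredients have precedents. Adding the inequalities for two overlapping sets that both recover the information is the entropic proof of the quantum Singleton bound~\cite{CC,GHW}. An average of two coherent informations appears in~\cite[Lemma~1]{SSW}, and the average of two conditional entropies is a known form of the squashed entanglement~\cite{CW,TGW}. Dropping Alice's message from a conditional entropy is a step in~\cite[Proposition~2.4]{LDS}, and our use of flags follows~\cite{SS}. The closest bound of the same shape is due to Nowakowski and Horodecki~\cite{NH}, who show that discarding a register $C$ of Bob's lowers $\ED$ by at most $2S(C)$. That estimate loses a factor of two already on pure states. Our contribution is the observation that keeping $C$ in both reconstructions gives Eq.~\eqref{Eq:ZZW} with the right constant and with no further machinery.

Section~\ref{sec:fork} fixes notation and introduces the two reconstructions. Section~\ref{sec:state} proves the squeezing bound and then extends it to other decompositions. Section~\ref{sec:channel} treats channels, and Section~\ref{sec:conclusion} concludes.

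\section{Forks of a bipartite state}\label{sec:fork}

\subsection{Preliminaries}

All systems are finite-dimensional, and logarithms are to base two. We write $S(A|B)=S(AB)-S(B)$ for the conditional von Neumann entropy and $I_c(A\rangle B)=-S(A|B)$ for the coherent information. The entanglement of formation $E_F(\omega_{AB})$ is the minimum of $\sum_i p_iS(\psi^i_B)$ over decompositions $\omega_{AB}=\sum_ip_i\psi^i_{AB}$ into pure states.

Let $\phi_{ABE}$ purify $\rho_{AB}$. The state $\rho_{AB}$ is \textit{anti-degradable} if a channel from $E$ to $B$ maps $\phi_{AE}$ to $\rho_{AB}$. It is \textit{degradable} if a channel from $B$ to $E$ maps $\rho_{AB}$ to $\phi_{AE}$.

A one-way LOCC protocol on $n$ copies has the form $\Lambda=\sum_m\cT_m\ox\cD_m$. Alice's maps $\cT_m:A^n\to A'$ are completely positive with a trace-preserving sum, and Bob's maps $\cD_m:B^n\to B'$ are channels.

We use three standard facts. The first two are forms of strong subadditivity~\cite{LR}.
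\begin{enumerate}
\item[(P1)] \textit{Data processing.} A channel on $B$ cannot increase $I_c(A\rangle B)$. In particular, $S(A|BC)\le S(A|B)$.
\item[(P2)] \textit{Weak monotonicity.} Every state on $ABC$ satisfies $S(A|B)+S(A|C)\ge0$.
\item[(P3)] \textit{Continuity}~\cite{Winter}. If $\frac12\|\xi_{AB}-\zeta_{AB}\|_1\le\varepsilon\le1$, then $|S(A|B)_\xi-S(A|B)_\zeta|\le2\varepsilon\log d_A+2$.
\end{enumerate}

\subsection{Forks and their cost}

\begin{definition}\label{def:fork}
A state $\sigma_{ACXY}$ is a fork of $\rho_{AB}$ if some channel $CX\to B$ maps $\sigma_{ACX}$ to $\rho_{AB}$, and some channel $CY\to B$ maps $\sigma_{ACY}$ to $\rho_{AB}$. Its cost is
\begin{equation}
c(\sigma):=\tfrac12\big[S(C|X)_\sigma+S(C|Y)_\sigma\big].
\end{equation}
\end{definition}

The cost does not involve Alice's system, so it need not be optimized over her strategies. It controls the coherent information through the following inequality.

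\begin{lemma}\label{lem:key}
Every state on $ACXY$ satisfies
\begin{equation*}
I_c(A\rangle CX)+I_c(A\rangle CY)\le S(C|X)+S(C|Y).
\end{equation*}
\end{lemma}
\begin{proof}
By the definition of conditional entropy, the right side minus the left side is $S(AC|X)+S(AC|Y)$. This is nonnegative by (P2).
\end{proof}

\section{Application to distillable entanglement}\label{sec:state}

\subsection{Proof of the squeezing bound}

We first apply Lemma~\ref{lem:key} to an arbitrary distillation protocol.

\begin{proposition}\label{prop:fork}
If $\sigma$ is a fork of $\rho_{AB}$, then $\ED(\rho_{AB})\le c(\sigma)$.
\end{proposition}
\begin{proof}
Let $\xi_{A'B'}=\sum_m(\cT_m\ox\cD_m)(\rho_{AB}^{\ox n})$ be the output of a protocol. Run Alice's part on the fork and make two copies of her message:
\begin{equation*}
\theta=\sum_m(\cT_m\ox\mathrm{id})(\sigma^{\ox n})\ox\proj{mm}_{MM'}.
\end{equation*}
From either $C^nX^nM$ or $C^nY^nM'$, one can rebuild $B^n$, apply $\cD_m$, and so obtain $\xi$. By (P1), Lemma~\ref{lem:key}, and (P1) again,
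\begin{align*}
2I_c(A'\rangle B')_\xi
&\le I_c(A'\rangle C^nX^nM)_\theta+I_c(A'\rangle C^nY^nM')_\theta\\
&\le S(C^n|X^nM)_\theta+S(C^n|Y^nM')_\theta\\
&\le S(C^n|X^n)_\theta+S(C^n|Y^n)_\theta\\
&=2n\,c(\sigma).
\end{align*}
The equality holds because $\sum_m\cT_m$ preserves the trace, so that $\theta_{C^nX^nY^n}=\sigma_{CXY}^{\ox n}$.

If $\frac12\|\xi-\Phi(d)\|_1\le\varepsilon$, then (P3) now gives
\begin{equation*}
(1-2\varepsilon)\log d-2\le n\,c(\sigma).
\end{equation*}
For an achievable rate $r$, take $d=\lceil2^{rn}\rceil$ and divide by $n$. Letting $n\to\infty$ with $\varepsilon\to0$ yields $r\le c(\sigma)$.
\end{proof}

It remains to exhibit a fork. We put the anti-degradable part in $X$ and $Y$, and the remainder in $C$.

\begin{theorem}\label{thm:main}
Let $\rho_{AB}=\lambda\tau_{AB}+(1-\lambda)\omega_{AB}$, where $\lambda\in[0,1]$, $\tau_{AB}$ is an anti-degradable state, and $\omega_{AB}$ is any state. Then
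\begin{equation}
\ED(\rho_{AB})\le(1-\lambda)\,E_F(\omega_{AB}).
\end{equation}
\end{theorem}
\begin{proof}
Let $\phi_{ABE}$ purify $\tau_{AB}$, and let $\omega=\sum_{i\ge1}p_i\psi^i$ be a pure-state decomposition attaining $E_F(\omega)$. With $C\simeq B$ and two flag registers $K,K'$, set
\begin{align*}
\sigma={}&\lambda\,\phi_{ABE}\ox\proj{0}_C\ox\proj{00}_{KK'}\\
&+(1-\lambda)\sum_{i\ge1}p_i\,\psi^i_{AC}\ox\proj{00}_{BE}\ox\proj{ii}_{KK'},
\end{align*}
and take $X=BK$ and $Y=EK'$.

To rebuild Bob's system from $CX$ or from $CY$, read the flag. If it is nonzero, output $C$. If it is zero, output $B$ in the first case, and apply the anti-degrading channel to $E$ in the second. Both procedures give $\rho_{AB}$, so $\sigma$ is a fork.

Given either flag, $C$ is uncorrelated with $BE$. Its state is pure for flag $0$ and is $\psi^i_C$ for flag $i\ge1$. Hence
\begin{equation*}
S(C|X)_\sigma=S(C|Y)_\sigma=(1-\lambda)\sum_{i\ge1}p_iS(\psi^i_C).
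\end{equation*}
Thus $c(\sigma)=(1-\lambda)E_F(\omega)$, and Proposition~\ref{prop:fork} applies.
\end{proof}

\begin{remark}\label{rem:convention}
The reverse max-relative entropy of~\cite{ZZW} is
\begin{equation*}
\Rmax(\rho)=\min_{\tau}\,\inf\{s:\tau\le2^s\rho\},
\end{equation*}
with $\tau$ anti-degradable. For a minimizer $\tau$ and $\lambda=2^{-\Rmax(\rho)}<1$, the squeezed state is $\omega=(\rho-\lambda\tau)/(1-\lambda)$. If $\lambda=1$, then $\rho=\tau$ and one takes $\omega=\rho$. With these choices Theorem~\ref{thm:main} is exactly Eq.~\eqref{Eq:ZZW}.

One convention needs correcting. When no pair $(\tau,s)$ is feasible, the text of~\cite{ZZW} assigns $\Rmax$ the value $0$. Read literally, this would make Eq.~\eqref{Eq:ZZW} assert that $\ED(\Phi(2))=0$. We assign the value $+\infty$, so that $\lambda=0$ and $\omega=\rho$. This agrees with the semidefinite program in~\cite{ZZW}.
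\end{remark}

\subsection{Extending the argument to other decompositions}

The proof of Eq.~\eqref{Eq:ZZW} is complete. Other forks give more, including the convexity theorem on which the original proof relied. Recall that the squashed entanglement $E_{\rm sq}(\rho_{AB})$ is the infimum of $\frac12[S(B|X)-S(B|AX)]$ over extensions $\rho_{ABX}$, and that $E_{\rm sq}\le E_F$~\cite{CW}.

\begin{corollary}\label{cor:general}
Let $\rho_{AB}=\sum_jq_j\rho^j_{AB}$ be a finite mixture of states. For each $j$, let $c_j$ be any applicable one of the following:
\begin{enumerate}
\item[(a)] $0$, if $\rho^j$ is anti-degradable;
\item[(b)] $I_c(A\rangle B)_{\rho^j}$, if $\rho^j$ is degradable;
\item[(c)] $E_{\rm sq}(\rho^j)$, for any $\rho^j$.
\end{enumerate}
Then $\ED(\rho_{AB})\le\sum_jq_jc_j$.
\end{corollary}
\begin{proof}
Given forks $\sigma^j$ of $\rho^j$, embed their registers in common spaces $C,X,Y$ and form
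\begin{equation}\label{Eq:mix}
\sum_jq_j\,\sigma^j_{ACXY}\ox\proj{jj}_{KK'}.
\end{equation}
With $K$ joined to $X$ and $K'$ joined to $Y$, this is a fork of $\rho$ with cost $\sum_jq_jc(\sigma^j)$. By Proposition~\ref{prop:fork}, it suffices to find forks of $\rho^j$ whose costs equal or approach $c_j$. Let $\phi_{ABE}$ purify $\rho^j$.

(a) Take $\sigma^j=\phi$ with $C$ trivial, $X=B$, and $Y=E$. The cost is zero.

(b) Let $V:B\to CX$ be a Stinespring isometry of the degrading channel, with output $X$. Put $Y=E$ and $\sigma^j=V\phi V^\dagger$. This state is pure, and $\sigma^j_{AX}=\sigma^j_{AY}=\phi_{AE}$. So each of $CX$ and $CY$ purifies a copy of $\phi_{AE}$, as $B$ does. By uniqueness of purifications, a channel on either one rebuilds $\rho^j$. Moreover, $S(CX)=S(CY)=S(B)_\phi$ and $S(X)=S(Y)=S(AB)_\phi$. The cost is therefore $I_c(A\rangle B)_{\rho^j}$.

(c) Purify an extension $\rho^j_{ABX}$ with a register $Y$, and take $C=B$. Both reconstructions simply output $C$. Purity gives $S(B|Y)=-S(B|AX)$, so the infimum of these costs is $E_{\rm sq}(\rho^j)$.
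\end{proof}

Cases (a) and (b) give the upper bound of~\cite[Theorem~2.8]{LDS}. Cases (a) and (c) show that, under the hypotheses of Theorem~\ref{thm:main},
\begin{equation}
\ED(\rho_{AB})\le(1-\lambda)\,E_{\rm sq}(\omega_{AB}).
\end{equation}

\section{Application to quantum channel capacity}\label{sec:channel}

The quantum capacity of a channel $\cN_{A\to B}$ is~\cite{Lloyd,Shor,Devetak}
\begin{equation}\label{Eq:Q}
Q(\cN)=\lim_{n\to\infty}\tfrac1nQ^{(1)}(\cN^{\ox n}),
\end{equation}
where $Q^{(1)}(\cN)$ is the maximum of $I_c(R\rangle B)$ over pure inputs on $RA$. Equivalently, it is the maximum of $S(\cN(\nu))-S(\cN^c(\nu))$ over input states $\nu$, where $\cN^c$ is the complementary channel. A channel $\cN$ is degradable if $\cN^c$ is a post-processing of $\cN$, and anti-degradable if $\cN$ is a post-processing of $\cN^c$.

The next theorem also follows from the degradable extensions of~\cite{SS}, by an argument of comparable length. We include it to show that Lemma~\ref{lem:key} covers states and channels alike. Call a channel $\cM_{A\to CXY}$ a \textit{fork} of $\cN$ if $\cN$ is a post-processing of $\tr_Y\circ\cM$ and also of $\tr_X\circ\cM$.

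\begin{theorem}\label{thm:channel}
Let $\cN=\lambda\cA+(1-\lambda)\,\cP\circ\widehat\cS$, where $\lambda\in[0,1]$, $\cA$ is an anti-degradable channel, $\widehat\cS$ is a degradable channel, and $\cP$ is any channel. Then
\begin{equation}
Q(\cN)\le(1-\lambda)\,Q^{(1)}(\widehat\cS).
\end{equation}
\end{theorem}
\begin{proof}
Let $\cM$ be any fork of $\cN$. Send the $A^n$ part of a state on $RA^n$ through $\cM^{\ox n}$ instead of $\cN^{\ox n}$. By (P1) and Lemma~\ref{lem:key}, followed by the chain rule and (P1),
\begin{align*}
2I_c(R\rangle B^n)&\le S(C^n|X^n)+S(C^n|Y^n)\\
&\le\sum_{k=1}^n\big[S(C_k|X_k)+S(C_k|Y_k)\big].
\end{align*}
Each marginal on $C_kX_kY_k$ is an output of $\cM$. Hence Eq.~\eqref{Eq:Q} gives $Q(\cN)\le\max_\nu c(\cM(\nu))$.

A Stinespring isometry of $\cA$, with output $X$, environment $Y$, and trivial $C$, is a fork of $\cA$. Its cost is zero on every input.

For $\widehat\cS$, take a Stinespring isometry with environment $Y$. Follow it by a Stinespring isometry of the degrading channel, with output $X$ and environment $C$. The resulting isometry $W:A\to CXY$ dilates $\widehat\cS^c$ in two ways: with output $Y$ and environment $CX$, and with output $X$ and environment $CY$. By uniqueness of dilations, the channels to $CX$ and to $CY$ both equal $\widehat\cS$ up to a partial isometry on the output. So $W$ is a fork of $\cP\circ\widehat\cS$, and its cost on $\nu$ is $S(\widehat\cS(\nu))-S(\widehat\cS^c(\nu))\le Q^{(1)}(\widehat\cS)$.

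Mix these two forks with weights $\lambda$ and $1-\lambda$, adding flags as in Eq.~\eqref{Eq:mix}. This gives a fork of $\cN$ whose cost is at most $(1-\lambda)Q^{(1)}(\widehat\cS)$ on every input.
\end{proof}

\begin{remark}
Choose $\lambda$ to be the largest weight of an anti-degradable component of $\cN$, again zero if there is none. Take $\cP$ to be a partial trace, and minimize over degradable extensions $\widehat\cS$ of the remainder. The result is the capacity bound of~\cite[Theorem~7]{ZZW}.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The squeezing bound follows from weak monotonicity applied to one explicit state. The anti-degradable part is available to both reconstructions without using their shared register, so it costs nothing. Each pure component is placed in the shared register and costs its entropy of entanglement.

Our results concern one-way communication and vanishing error. We have not treated the two-way bound of~\cite{ZZW}, and the argument does not give a strong converse. It would be interesting to know whether optimizing over all forks improves the known bounds for isotropic states or depolarizing channels.

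\end{document}
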